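# The Price of Not Knowing Which Causes Are Null

Claude

*Autonomous unpublished manuscript*

**Abstract.** When several causes share an unobserved confounder, a cause with no effect on the outcome can act as a proxy for that confounder. Wang and Blei (2019) suggest that it is enough for such null causes to exist. Miao et al. (2023) prove that it is enough for them to form a suitable majority. We determine what happens below the majority when the outcome model is unrestricted. In a Gaussian factor model with a bounded continuous confounder, the minimax error for an intervention probability has exact order $1/\log\log n$. Accuracy $\delta$ therefore costs $\exp(\exp(\Theta(1/\delta)))$ samples, even in models where one more null cause would give the parametric rate. For a confounder with finitely many classes, we find the exact number of null causes needed for identification, and the minimax rate.

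## 1 Introduction

Proxy variables can correct for a confounder that nobody measured. But the correction requires a proxy that does not affect the outcome, and the analyst must usually name it.

Consider a hospital that asks whether a drug prevents readmission. Its patients also receive twenty other treatments, in varying doses. Frailty, which is not recorded, influences every prescription as well as the chance of readmission. The doctors are confident that several of the twenty treatments do nothing to readmission. They cannot say which.

Wang and Blei (2019, 2021) study this setting of *shared confounding*. They use some causes as proxies to identify the effects of others, and show that the deconfounder, which fits a factor model and an outcome model, recovers those effects. Their proofs fix a null proxy. In discussing their Assumption 1, they make a stronger claim: the null causes need not be known, and two of them suffice to identify the effect of every single cause.

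This is an attractive reading of the theory, since it describes what the doctors know. How far can it be made true? How many unknown null causes give identification? How much data does the analyst then need?

The table gives our answers, under the assumptions of Sections 2 and 3. There are $\ell$ causes besides those intervened on, and at least $r$ of them are null. The last two columns show the order of the minimax error with $n$ samples.

| Factor model | Majority condition | If it holds | If it fails |
|---|---|---|---|
| Gaussian, bounded continuous $U\in\mathbb R^d$, logistic propensity, $r\ge d$ | $r\ge(\ell+d)/2$ | $n^{-1/2}$ | $1/\log\log n$ |
| Finite Gaussian mixture, separation $\Delta$ | $r>\ell/2$ | $n^{-1/2}$ | $e^{-\Delta\sqrt{2\log n}}$ |
| Latent classes, finite-valued causes | $r>\ell/2$ | $n^{-1/2}$ | not identified |

**Contributions.** The main result is the $1/\log\log n$ lower bound (Theorem 1). It holds even when the factor model is known and the outcome model is smooth. A fit in the style of the deconfounder attains it (Theorem 2). For latent classes, we give a formula for the number of null causes needed (Theorem 4) and a formula for the minimax rate (Theorem 5). The first of these decides when two null causes are enough.

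**Related work.** Identification with specified proxies is developed by Miao et al. (2018). D'Amour (2019) and Ogburn et al. (2019) show that a factor model alone does not identify causal effects.

The closest result is Theorem 2 of Miao et al. (2023). Under equivalence and completeness conditions on the factor model, they obtain identification when at most $(\ell-d)/2$ of $\ell$ confounded causes are active, where $d$ is the dimension of the confounder. This is the condition in the first row of the table. They prove that it is sufficient for identification. We show that it is the exact boundary of root-$n$ estimation, and find the rate on the other side.

Other work avoids a majority by adding structure. Tang et al. (2023) exploit sparsity in linear structural equations. Kong et al. (2022), and Saha et al. (2026) in their multi-treatment setting, parametrize the outcome model. Yu et al. (2025) allow a minority of valid proxies, given a known valid outcome proxy and strengthened bridge and completeness conditions. We know of no earlier minimax rates for a minority of unknown null causes with an unrestricted outcome model.

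We borrow several tools. Reducing risk to a modulus of continuity is due to Donoho and Liu (1991). Combining pairwise estimators over a union of convex models follows Cai and Low (2004) and Juditsky and Nemirovski (2020). Lemma 6 uses interpolation and analytic discs, classical methods for separately analytic functions (see Siciak, 1969). Unbounded likelihood ratios appear as irreducibility conditions in mixture problems (Scott et al., 2013), and identification through tails is known to give slow rates elsewhere (Khan and Tamer, 2010).

## 2 Unknown null causes with a continuous confounder

The causes $A_1,\dots,A_m$ are independent given an unobserved $U$. Both $U$ and the causes may affect a binary outcome $Y$. (For a general outcome, take the indicator of an event.) We intervene on a discrete subset $A_{\mathcal C}$, setting it to a value with $P(a_{\mathcal C}\mid u)>0$. The other causes $X=(X_1,\dots,X_\ell)$ are the *candidates*.

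We work within the stratum $A_{\mathcal C}=a_{\mathcal C}$, and all expectations refer to it. Let $\nu$ be the law of $U$ there, and put
$$q(u,x)=P(Y=1\mid u,a_{\mathcal C},x),\qquad w(u)=\frac{P(a_{\mathcal C})}{P(a_{\mathcal C}\mid u)}.$$
Adjusting for $U$ gives the target,
$$\theta(q)=P(Y=1\mid \mathrm{do}(a_{\mathcal C}))=\mathbb E[w(U)\,q(U,X)].$$
This also covers selection on the confounder. If outcomes are recorded only when $S=1$, and $S$ depends on $U$ alone, define $\nu$ and $w$ using the event $\{A_{\mathcal C}=a_{\mathcal C},S=1\}$.

Let $\mathcal Q_N$ contain all measurable $q$ with values in $[0,1]$ that do not depend on $x_N$. The model with at least $r$ null candidates is $\mathcal Q(r)=\bigcup_{|N|=r}\mathcal Q_N$. Given $n$ independent copies of $(X,Y)$, the minimax error is
$$R_n=\inf_{\hat\theta}\ \sup_{q\in\mathcal Q(r)}\mathbb E\,|\hat\theta-\theta(q)|.$$
The joint law of $U$ and the causes is fixed, and the estimator may use it. Positive constants $c,K$ may depend on this law and on $r$, and may change from line to line. Rates are for large $n$.

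### 2.1 A lower bound

**Assumption 1.**

1. $X=\Lambda U+Z$, where $U\in\mathbb R^d$ and $Z\sim\mathcal N(0,I_\ell)$ are independent. Any $d$ rows of $\Lambda$ are linearly independent.
2. The function $w$ is smooth on $\mathbb R^d$. On some open ball, $w$ is not constant and $\nu$ dominates a positive multiple of Lebesgue measure.

The first condition makes any $d$ candidates a complete proxy. The second says that $U$ has a continuous part that influences $A_{\mathcal C}$.

**Theorem 1 (Lower bound below the majority).** *Under Assumption 1, if $d\le r<(\ell+d)/2$, then*
$$R_n\ge\frac{c}{\log\log n}.$$
*If $\nu$ has a smooth density on the ball, the bound already holds over a class of outcome models whose derivatives of each order are bounded independently of $n$.*

*Proof sketch.* An outcome that oscillates in $x$ at frequency $h$ shifts the Gaussian mean by an imaginary vector. An imaginary shift of $U$ moves this oscillation from one set of candidates to another, and changes $\theta$ by order $h$. By Cauchy's theorem it leaves the observed law unchanged, provided the amplitude is analytic in a strip of width $h$. Such an amplitude cannot vanish outside the ball, but it can be as small as $\exp(-ce^{1/h})$ there. Taking $1/h\approx\log\log n$ makes the truncation undetectable. Appendix A has the full proof.

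Neither unlimited data on the causes nor outcomes from the other strata would help: set $P(Y=1\mid U,A)=1/2$ in those strata for both models in the proof.

### 2.2 Causal estimation at the optimal rate

Now suppose that $U$ lies in a known bounded ball. A *fit* is a law $\hat\nu$ on that ball together with an outcome model $\hat q\in\mathcal Q(r)$. We compare a fit with the data through
$$\mu(z)=\mathbb E\big[Ye^{-|X-z|^2/2}\big],\qquad z\in\mathbb R^\ell .$$
The estimator needs only $\Lambda$, $w$ and the ball. It has three steps.

1. **Summarize the data.** Compute the sample version $\mu_n$ of $\mu$.
2. **Fit the model.** Choose a fit whose $\mu$ minimizes $\|\mu-\mu_n\|_\infty$ to within $n^{-1/2}$.
3. **Adjust.** Report $\hat\theta=\mathbb E[w(U)\hat q(U,X)]$, computed under the fit.

**Theorem 2 (The lower bound is sharp).** *Under Assumption 1, if $U$ is bounded and $r\ge d$, then*
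$$\sup_{q\in\mathcal Q(r)}\mathbb E|\hat\theta-\theta(q)|\le \frac K{\log\log n}.$$
*Hence $R_n\asymp1/\log\log n$ whenever $d\le r<(\ell+d)/2$.*

*Proof sketch.* A transform of the observed law is entire along the null coordinates. Two fits with different null sets thus give a function of two variables that is approximately entire in each. We show that it is bounded on discs of radius about $\log\log n$ along which the sum of the variables is fixed. By Cauchy's estimate it is nearly constant near their centers, so the fits nearly agree about $\theta$. Appendix B has the full proof.

At the majority, the problem becomes parametric.

**Proposition 3 (At the majority).** *Assume Assumption 1.1, a logistic propensity $P(a_{\mathcal C}\mid u)=(1+e^{b_0+b\cdot u})^{-1}$, and $r\ge(\ell+d)/2$. Then $R_n\asymp n^{-1/2}$.*

*Proof.* Any two $r$-sets $N,N'$ share $d$ candidates. Choose $\alpha$ supported on $N\cap N'$ with $\Lambda^\top\alpha=b$, and let
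$$T(x)=P(a_{\mathcal C})\big(1+e^{b_0+\alpha\cdot x-|\alpha|^2/2}\big).$$
Then $\mathbb E[T\mid U]=w(U)$. So the sample mean $\hat\theta_{NN'}=\hat\theta_{N'N}$ of $YT(X)$ is unbiased on $\mathcal Q_N\cup\mathcal Q_{N'}$. Its variance is $O(1/n)$, because $U$ is bounded throughout this subsection. Set
$$\hat\theta=\min_N\max_{N'}\hat\theta_{NN'}.\tag{1}$$
If $q\in\mathcal Q_{N_0}$, then $\min_N\hat\theta_{NN_0}\le\hat\theta\le\max_{N'}\hat\theta_{N_0N'}$, which gives the upper bound. Constant outcome models give the lower bound, since $\theta$ is then a Bernoulli mean. ∎

Return to the hospital, and suppose these assumptions hold with a scalar frailty. Eleven null treatments out of twenty give error $n^{-1/2}$. Ten give error $1/\log\log n$, the same order as one.

## 3 Unknown null causes with latent classes

We next let the candidates have general distributions and take $U\in\{1,\dots,k\}$, with weights $\nu_u>0$. In class $u$, candidate $j$ has a density $p_{j,u}>0$ with respect to some measure. For a set $S$ of candidates, write
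$$p_{S,u}=\prod_{j\in S}p_{j,u},\qquad p_S=\sum_u\nu_up_{S,u}.$$
Call $S$ *complete* if $p_{S,1},\dots,p_{S,k}$ are linearly independent. Call a pair of classes $(u,v)$ *confounding* if $w(u)\ne w(v)$.

**Assumption 2.**

1. Some pair is confounding, and $p_{j,u}\ne p_{j,v}$ for every $j$ and all $u\ne v$.
2. Every set of at least $\lceil r/2\rceil$ candidates is complete.

For two classes, the second condition follows from the first. It also holds for Gaussian and Poisson candidates with distinct class means. Fixing the factor model is natural here: three disjoint complete blocks of causes determine it up to labels (Allman et al., 2009, Theorem 8).

### 3.1 Causal identification

Two null causes do not always suffice. Let $U$ be a fair coin, and let five binary causes each equal $U$ with probability $2/3$. Consider the two outcome models
$$P(Y=1\mid U,A)=(1-U)\,4^{A_1+A_4+A_5-3}\qquad\text{and}\qquad P(Y=1\mid U,A)=\tfrac12\,U\,4^{-A_2-A_3}.$$
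Write $p_u$ for the law of one cause in class $u$. Since $4^{a-1}p_0(a)=p_1(a)/2$ and $4^{-a}p_1(a)=p_0(a)/2$, both models give
$$P(Y=1,A=a)=\tfrac1{16}\,p_1(a_1)p_0(a_2)p_0(a_3)p_1(a_4)p_1(a_5).$$
Each has two null candidates. Each satisfies Assumption 1 of Wang and Blei (2019) for $\mathcal C=\{1\}$, with null proxy $A_2$ in the first and $A_4$ in the second. Yet the causal risk ratio of $A_1$ is four in the first and one in the second.

What makes this possible is that the likelihood ratios are bounded. Define
$$\mathcal D_{uv}=\{j:\ p_{j,v}/p_{j,u}\text{ is essentially bounded}\},$$
$$r_*=\max_{(u,v)\text{ confounding}}\ \min\Big\{|\mathcal D_{uv}|,\ |\mathcal D_{vu}|,\ \big\lfloor\tfrac12|\mathcal D_{uv}\cup\mathcal D_{vu}|\big\rfloor\Big\}.$$

**Theorem 4 (The exact number of null causes).** *Assume Assumption 2, with $r\ge2$ or $k=2$. The law of $(X,Y)$ determines $\theta$ throughout $\mathcal Q(r)$ if and only if $r>r_*$.*

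*Proof sketch.* Two models can disagree only by assigning a component proportional to $p_{N,u}\,p_{N',v}$ to different classes. Assigning it to $u$ puts $p_{N',v}/p_{N',u}$ into the outcome probability, and assigning it to $v$ puts in $p_{N,u}/p_{N,v}$. Both ratios must be bounded. Appendix C has the full proof.

For finite-valued candidates, $r_*=\lfloor\ell/2\rfloor$, so a majority is necessary. For Gaussian candidates with a common variance, $r_*=0$. Poisson candidates lie in between, because $j\in\mathcal D_{uv}$ exactly when its mean is smaller in class $v$.

### 3.2 Causal estimation

The rate depends on how nearly bounded these ratios are. Put $\|G\|_S^2=\int G^2/p_S$. For disjoint $r$-sets $N,N'$ and a real $k\times k$ matrix $M$, define
$$\mathcal E_{N,N'}(M)=\sum_u\Big\|\Big(\big|\sum_vM_{uv}p_{N',v}\big|-p_{N',u}\Big)_+\Big\|_{N'}+\sum_v\Big\|\Big(\big|\sum_uM_{uv}p_{N,u}\big|-p_{N,v}\Big)_+\Big\|_N .$$
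Let $s(M)=\sum_{u,v}(w(u)-w(v))M_{uv}$ and
$$\rho(\varepsilon)=\sup\{s(M):\ \mathcal E_{N,N'}(M)\le\varepsilon\text{ for some disjoint }N,N'\}.$$
Set $\rho=0$ if $r>\ell/2$. For each pair $N,N'$, this is a convex program in $k^2$ variables.

**Theorem 5 (The minimax rate with latent classes).** *Assume Assumption 2 and*
$$\int p_{j,u}^2/p_{j,v}<\infty\quad\text{for all }j,u,v.\tag{2}$$

1. *$R_n\asymp n^{-1/2}+\rho(n^{-1/2})$.*
2. *$R_n=O(n^{-1/2})$ if and only if $r>\ell/2$.*
3. *If $X_j\mid U=u\sim\mathcal N(\lambda_{j,u},1)$ and $1\le r\le\ell/2$, then $R_n\asymp e^{-\Delta\sqrt{2\log n}}$, where*
$$\Delta=\min\ \max\big\{|\lambda_{N,u}-\lambda_{N,v}|,\ |\lambda_{N',u}-\lambda_{N',v}|\big\}.$$
*The norms are Euclidean, and the minimum is over confounding pairs and disjoint $r$-sets.*

*Proof sketch.* The risk is comparable to the largest change in $\theta$ between models at observed distance $n^{-1/2}$. The matrix $M$ records the mass that two such models assign to different classes. The quantity $\mathcal E$ measures the part that must be cut off to keep the outcome probabilities in range. Appendix C has the full proof.

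## 4 Discussion

Proxy arguments cannot in general replace a specified null cause by the knowledge that some exist. Without a majority, the effect may be unidentified. With Gaussian causes and a bounded continuous confounder it can be learned, but the sample size must grow doubly exponentially in the inverse error.

These are worst-case results for a fixed number of causes, and the upper bounds use knowledge of the factor model. They do not exclude faster convergence at a particular outcome model, or under a parametric one. By Theorem 1, bounding finitely many derivatives of the outcome model does not by itself give a faster rate.

## Appendix A. Proof of Theorem 1

We use Le Cam's two-point bound: if the $n$-sample laws under $q$ and $q'$ are within total variation $1/2$, then $R_n\ge|\theta(q)-\theta(q')|/4$.

**Two null sets.** Take the basis of $\mathbb R^d$ dual to the first $d$ rows of $\Lambda$. Since $w$ is not constant on the ball, there are a point $u_0$ in it and a multiple $\eta$ of one basis vector with $\eta\cdot\nabla w(u_0)>0$. The vector $\Lambda\eta$ vanishes on a set $I$ of $d-1$ coordinates.

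Because $2r-(d-1)\le\ell$, there are $r$-sets with $N\cap N'=I$. Let $\beta$ be $\Lambda\eta$ with its coordinates in $N$ set to zero, and let $\beta'=\beta-\Lambda\eta$. Then $\beta$ vanishes on $N$ and $\beta'$ vanishes on $N'$.

Write $u=u_0+s\eta+y$ with $y\perp\eta$. Shrink $\eta$ so that the cylinder $\{|s|\le4,\ |y|\le|\eta|\}$ lies in the ball and $\eta\cdot\nabla w>0$ on it. Fix three smooth nonnegative functions:

- a probability density $\chi_0$ supported on $[-1,1]$;
- a cutoff $\chi_1(s)\le1$, supported on $[-4,4]$ and equal to one on $[-3,3]$;
- a nonzero bump $\chi_2(y)$ supported on $|y|\le|\eta|$ (omitted if $d=1$).

**An analytic window.** Let $h=1/\log(8\log n)$, and define the entire functions
$$W_0(s)=\exp\big(-e^{-1/h}\cosh(s/h)\big),\qquad W=\chi_0*W_0 .$$
On the strip $|\operatorname{Im}s|\le h$ we have $\operatorname{Re}\cosh(s/h)\ge\frac12\cosh(\operatorname{Re}s/h)$, since $\cos1>1/2$. Thus $|W_0(s)|\le\exp(-\frac14e^{(|\operatorname{Re}s|-1)/h})$. It follows that, on the strip,
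$$|W|\le1,\qquad |W(s)|\le n^{-2}e^{3-|\operatorname{Re}s|}\quad\text{for }|\operatorname{Re}s|\ge3.\tag{3}$$
Also $|W^{(j)}|\le\|\chi_0^{(j)}\|_1$ there.

For real $s\ne\pm1$ and $\tau\in[0,1]$, $W_0(s-i\tau h)\to1_{[-1,1]}(s)$ as $h\to0$. By bounded convergence, $W(s-i\tau h)\to W_\infty(s)$, where $W_\infty=\chi_0*1_{[-1,1]}$.

**Two outcome models.** Let $\gamma$ be the density of $c_1\chi_1(s)\chi_2(y)\,ds\,dy$ with respect to $\nu$. By Assumption 1.2, it is at most $Kc_1$. Define
$$q(u,x)=\tfrac12+\gamma(u)\operatorname{Im}\Big[W(s)\,e^{ih\beta\cdot(x-\Lambda u)+h^2|\beta|^2/2}\Big],$$
$$q'(u,x)=\tfrac12+\gamma(u)\operatorname{Im}\Big[W(s-ih)\,e^{ih\beta'\cdot(x-\Lambda u)+h^2|\beta'|^2/2}\Big].$$
For a small fixed $c_1$, both take values in $[1/4,3/4]$. So $q\in\mathcal Q_N$ and $q'\in\mathcal Q_{N'}$. If $\nu$ has a smooth density on the ball, then $\gamma$ is smooth and compactly supported. Each derivative of $q$ and $q'$ is then at most a constant times $c_1$, uniformly in $n$.

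**The observed laws are close.** Let $\phi$ be the standard Gaussian density, continued to $\mathbb C^\ell$. It satisfies $\phi(z)e^{ih\beta\cdot z+h^2|\beta|^2/2}=\phi(z-ih\beta)$. The two densities of $(X=x,Y=1)$ therefore differ by
$$c_1\operatorname{Im}\iint\chi_1\chi_2\Big[W(s)\phi(x-\Lambda u-ih\beta)-W(s-ih)\phi(x-\Lambda u-ih\beta')\Big]ds\,dy .$$
Since $\beta'=\beta-\Lambda\eta$, the second term in brackets is the first evaluated at $s-ih$. By Cauchy's theorem and (3), the integral vanishes if $\chi_1$ is replaced by one.

Only $|s|\ge3$ thus contributes. We have $\int|\phi(x-\Lambda u-ih\beta)|\,dx=e^{h^2|\beta|^2/2}$, and likewise for $\beta'$. So (3) bounds the $L^1$ norm of the difference by $Kn^{-2}$. The law of $X$ is the same in both models, so the $n$-sample total variation is at most $K/n$.

**The targets are far apart.** Each exponential factor in $q$ and $q'$ has conditional mean one given $U$, and $W$ is real on the real axis. Hence
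$$\theta(q')-\theta(q)=c_1\iint w\,\chi_1\chi_2\operatorname{Im}W(s-ih)\,ds\,dy .$$
Let $J(s)=\int_0^1\operatorname{Re}W(s-i\tau h)\,d\tau$. The Cauchy–Riemann equations give $\operatorname{Im}W(s-ih)=-hJ'(s)$. Moreover, $|J|\le1$ and $J\to W_\infty$, which is supported where $\chi_1=1$. Integrating by parts,
$$\frac{\theta(q')-\theta(q)}h=c_1\iint\partial_s(w\chi_1)\,\chi_2\,J\ \longrightarrow\ c_1\iint(\eta\cdot\nabla w)\,\chi_2\,W_\infty>0 .$$
The two-point bound gives $R_n\ge ch$. ∎

## Appendix B. Proof of Theorem 2

The main step is an approximate form of Liouville's theorem. Primes on $g$, $c$, $\mu$ and $\psi$ below label a second function, not a derivative.

**Lemma 6.** *Let $g(s,s')$ on $\mathbb C\times\mathbb R$ be entire in $s$, and let $g'(s,s')$ on $\mathbb R\times\mathbb C$ be entire in $s'$. Suppose both are bounded in modulus by $e^{|\operatorname{Re}(s+s')|}$, and $|g-g'|\le e^{-t^2}$ on $[-t,t]^2$. There are absolute constants $t_0,K$ such that, for $t\ge t_0$ and all $\sigma\ge0$,*
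$$|g(i\sigma,0)-g'(0,i\sigma)|\le\frac{K(1+\sigma)}{\log t}.$$

*Proof.* **Step 1: one polynomial approximates both functions.** Let $D=\lceil t^{5/4}\rceil$. Take equally spaced nodes $-t=s_0<\dots<s_D=t$, with Lagrange basis $L_0,\dots,L_D$. For complex $|z|\le t$,
$$\sum_j|L_j(z)|\le\sum_j\frac{D^D}{j!(D-j)!}=\frac{(2D)^D}{D!}\le6^D .$$
Suppose $f$ is entire with $|f(z)|\le e^{t+|z|}$. Its $j$th Taylor coefficient is at most $e^t(e/j)^j$, so its remainder after degree $D$ is at most $e^t(et/D)^D$ on $|z|\le t$. Its interpolation error on that disc is therefore at most
$$\delta=(1+6^D)\,e^t(et/D)^D .$$

Define $H(s,s')=\sum_{j,k}g(s_j,s_k)L_j(s)L_k(s')$. Let $|s|\le t$ and $s'\in[-t,t]$. In this sum, replace $g$ by $g'$, remove the interpolation in $s'$, replace $g'$ by $g$, and remove the interpolation in $s$. The four errors give
$$|H-g|\le36^De^{-t^2}+6^D\delta+6^De^{-t^2}+\delta\le e^{-t}$$
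for large $t$, since $t=o(D)$ and $D=o(t^2)$.

Similarly, $|H-g'|\le e^{-t}$ for $s\in[-t,t]$ and $|s'|\le t$. Here one removes the interpolation in $s$, replaces $g$ by $g'$, and removes the interpolation in $s'$. On $|s|,|s'|\le t$ we now have
$$|H|\le2e^{|\operatorname{Re}(s+s')|}\ \text{ if $s$ or $s'$ is real},\qquad |H|\le36^De^{2t}\le e^{5t^{5/4}}\ \text{ always}.\tag{4}$$

**Step 2: imaginary parts of the same sign.** Let $R=t^{1/4}$. We claim that
$$|H(s,s')|\le6e^{|\operatorname{Re}(s+s')|}\quad\text{if }|s|,|s'|\le4R\text{ and }\operatorname{Im}s\cdot\operatorname{Im}s'\ge0.\tag{5}$$
If both arguments are real, this is (4). Otherwise, consider
$$\zeta\mapsto H(s+\zeta,s'-\zeta)\,e^{-\zeta^2/(4R)^2}$$
on the rectangle with $|\operatorname{Re}\zeta|\le t/2$ and $\operatorname{Im}\zeta$ between $-\operatorname{Im}s$ and $\operatorname{Im}s'$. The rectangle contains zero, and both arguments of $H$ have modulus at most $t$ on it.

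On the horizontal sides one argument is real, so the function is at most $2e\cdot e^{|\operatorname{Re}(s+s')|}$. On the vertical sides it is at most $\exp(5t^{5/4}+1-t^{3/2}/64)\le1$. The maximum principle gives (5).

**Step 3: gaining a logarithm.** On the half-disc $\Omega=\{\operatorname{Re}z>0,\ |z|<R\}$, let
$$F(z)=\frac i\pi\,z\log\frac Rz .$$
This function is continuous up to the boundary, satisfies $|F|\le R$, and has
$$\operatorname{Im}F(z)=\frac1\pi\Big(\operatorname{Re}z\,\log\frac R{|z|}+\operatorname{Im}z\,\arg z\Big).$$
On $\partial\Omega$ the first term vanishes, so $|\operatorname{Im}F|\le|\operatorname{Im}z|/2$ there.

Let $\kappa=\frac14\log R$. If $\sigma>\kappa$, the lemma follows from the trivial bound of two. So let $\sigma\le\kappa$ and $z_0=1+i\sigma$. For large $t$,
$$\operatorname{Im}F(z_0)\ge\pi^{-1}\log(R/|z_0|)\ge\kappa .$$
Any $|\zeta|\le\kappa$ can thus be written as $\zeta=a+\tau F(z_0)$, with $a,\tau$ real, $|\tau|\le1$ and $|a|\le2R$. Put
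$$s(z)=\tfrac{z-1}2+a+\tau F(z),\qquad s'(z)=\tfrac{z-1}2-a-\tau F(z).$$
For $z\in\partial\Omega$, this pair meets the conditions of (5). Hence $|e^{-z}H(s(z),s'(z))|\le6e$ on $\partial\Omega$, and so throughout $\Omega$. At $z_0$ this reads
$$\big|H\big(\tfrac{i\sigma}2+\zeta,\tfrac{i\sigma}2-\zeta\big)\big|\le6e^2\qquad(|\zeta|\le\kappa).$$
By Cauchy's estimate, the derivative in $\zeta$ is at most $12e^2/\kappa$ on $|\zeta|\le\kappa/2$. Comparing $\zeta=\pm i\sigma/2$ and using Step 1,
$$|g(i\sigma,0)-g'(0,i\sigma)|\le12e^2\sigma/\kappa+2e^{-t}.\qquad∎$$

**From two fits to Lemma 6.** Rescale $U$ so that the given ball lies in $\{|u|\le1\}$. Let $(\nu,q)$ and $(\nu',q')$ be fits with null sets $N$ and $N'$, and suppose $\|\mu-\mu'\|_\infty\le\varepsilon$. We show that their targets satisfy
$$|\theta-\theta'|\le K/\log\log(1/\varepsilon)\quad\text{for small }\varepsilon.\tag{6}$$

Let $Z_1,Z_2\sim\mathcal N(0,I/2)$ be independent, and put
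$$c(u,x)=e^{-|\Lambda u|^2/2}\,\mathbb E\big[e^{\Lambda u\cdot Z_1}q(u,x+Z_1)\big].$$
This function takes values in $[0,1]$ and does not depend on $x_N$. The density of $X$ given $u$ is $\phi(x)e^{\Lambda u\cdot x-|\Lambda u|^2/2}$. Completing the square gives
$$\int e^{\Lambda u\cdot x}c(u,x)\,\nu(du)=2^{\ell/2}e^{|x|^2}\mu(2x).\tag{7}$$
Since $Z_1+Z_2$ has density $\phi$, we also have
$$\psi(\xi):=\mathbb E\big[e^{i\xi\cdot U}q(U,X)\big]=\mathbb E\int e^{i\xi\cdot u+\Lambda u\cdot Z_2}c(u,Z_2)\,\nu(du).\tag{8}$$
Define $c'$ and $\psi'$ in the same way from the second fit.

Write $\xi=\sigma\eta$ with $\sigma\ge0$ and $|\eta|=1$. Since $r\ge d$, there are vectors $\alpha,\alpha'$ of norm at most $K$, supported on $N,N'$, with $\Lambda^\top\alpha=\Lambda^\top\alpha'=\eta$. For $x\in\mathbb R^\ell$, define
$$g_x(s,s')=e^{-|\Lambda^\top x|}\int e^{\Lambda u\cdot x+(s+s')\eta\cdot u}\,c(u,x+s'\alpha')\,\nu(du),$$
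$$g'_x(s,s')=e^{-|\Lambda^\top x|}\int e^{\Lambda u\cdot x+(s+s')\eta\cdot u}\,c'(u,x+s\alpha)\,\nu'(du).$$
These have the analyticity and growth that Lemma 6 requires.

The function $c$ is invariant along $\alpha$, and $c'$ is invariant along $\alpha'$. So for real $s,s'$, the two integrals are the left sides of (7) for the two fits, at the same point $x+s\alpha+s'\alpha'$. Take $t=(\log(1/\varepsilon))^{1/3}$. For $|x|\le t$ and small $\varepsilon$,
$$|g_x-g'_x|\le Ke^{Kt^2}\varepsilon\le e^{-t^2}\quad\text{on }[-t,t]^2 .$$
By (8),
$$\psi(\xi)-\psi'(\xi)=\mathbb E\Big[e^{|\Lambda^\top Z_2|}\big(g_{Z_2}(i\sigma,0)-g'_{Z_2}(0,i\sigma)\big)\Big].$$
Apply Lemma 6 when $|Z_2|\le t$. The remaining event contributes at most $K/t$. Therefore
$$|\psi(\xi)-\psi'(\xi)|\le K(1+|\xi|)/\log t .$$

On the unit ball, $w$ agrees with a smooth compactly supported function. So $w(u)=\int\hat w(\xi)e^{i\xi\cdot u}d\xi$ there, with $\hat w$ rapidly decreasing. Integrating the last bound against $|\hat w|$ proves (6).

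**The risk.** The identity $e^{-|x-z|^2/2}=\int e^{i\xi\cdot(x-z)}\phi(\xi)d\xi$ gives
$$\|\mu_n-\mu\|_\infty\le\int\Big|\frac1n\sum_{j=1}^nY^{(j)}e^{i\xi\cdot X^{(j)}}-\mathbb E\,Ye^{i\xi\cdot X}\Big|\,\phi(\xi)\,d\xi .$$
The right side has expectation at most $n^{-1/2}$. The fit can be chosen measurably, because the possible functions $\mu$ lie in the separable space $C_0(\mathbb R^\ell)$.

The true model is itself a fit, so the chosen fit is within $2\|\mu_n-\mu\|_\infty+n^{-1/2}$ of it. This exceeds $n^{-1/4}$ with probability at most $3n^{-1/4}$, and on that event the error is bounded by a constant. Otherwise (6) applies with $\varepsilon=n^{-1/4}$. ∎

## Appendix C. Proofs of Theorems 4 and 5

Let $\mathcal B_N$ contain the functions $b(u,x)$ with $|b|\le1$ that do not depend on $x_N$. Extend $\theta$ linearly, and write $\bar b=\mathbb E[b(U,X)\mid X]$. Define
$$\omega(\varepsilon)=\sup\big\{\theta(b)-\theta(b'):\ b\in\mathcal B_N,\ b'\in\mathcal B_{N'},\ |N|=|N'|=r,\ \|\bar b-\bar b'\|_2\le\varepsilon\big\}.$$
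Scaling $b,b'$ and $M$ shows that $\omega(K\varepsilon)\le K\omega(\varepsilon)$ and $\rho(K\varepsilon)\le K\rho(\varepsilon)$ for $K\ge1$. Constant functions show that $\omega(\varepsilon)\ge\varepsilon$ for $\varepsilon\le1$.

We have $\mathcal Q_N\subset\mathcal B_N$ and $\frac12+\frac14\mathcal B_N\subset\mathcal Q_N$. So $\theta$ is identified exactly when $\omega(0)=0$. The next lemma is standard, and we include its proof for completeness.

**Lemma 7.** *$R_n\asymp\omega(n^{-1/2})$.*

*Proof.* Let $\varepsilon=n^{-1/2}$ and $\omega=\omega(\varepsilon)$. If $\|\bar b-\bar b'\|_2\le\varepsilon$, the observed laws under $\frac12+\frac14b$ and $\frac12+\frac14b'$ have Kullback–Leibler divergence at most $\varepsilon^2/3$. Pinsker's inequality and the two-point bound give $R_n\ge\omega/16$.

For the upper bound, fix $N,N'$. By scaling, every $b\in\mathcal B_N+\mathcal B_{N'}$ satisfies $\theta(b)\le\omega+(\omega/\varepsilon)\|\bar b\|_2$. Separate the convex set of pairs $(\bar b,\theta(b))$ from the open convex set
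$$\{(f,t)\in L^2\times\mathbb R:\ t>\omega+(\omega/\varepsilon)\|f\|_2\}.$$
The separating hyperplane is not vertical, since the second set projects onto $L^2$. We obtain $T$ with $\|T\|_2\le\omega/\varepsilon$ and $\theta(b)-\mathbb E[T\bar b]\le\omega$. By symmetry, this bound holds in absolute value.

The sample mean of $YT(X)$ thus has mean absolute error at most $2\omega$ on $\mathcal Q_N\cup\mathcal Q_{N'}$. Combine these estimators by (1). ∎

**Lemma 8.** *Under Assumption 2, $\omega(\varepsilon)\le K(\varepsilon+\rho(\varepsilon))$ for $0\le\varepsilon\le1$. The reverse bound $\varepsilon+\rho(\varepsilon)\le K\omega(\varepsilon)$ holds at $\varepsilon=0$, and for all $\varepsilon\le1$ under (2).*

*Proof.* For a complete set $S$, linear independence gives bounded functions $f_{S,u}(x_S)$ with
$$\mathbb E[f_{S,u}\mid U=v]=1\{u=v\}.$$
We arrange that $\sum_uf_{S,u}=1$ by defining the last function from the others.

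**Upper bound.** Take $b,b'$ as in the definition of $\omega(\varepsilon)$, and let $I=N\cap N'$. Every bounded $T(x)$ satisfies
$$|\mathbb E[T(b-b')]|\le\|T\|_\infty\,\varepsilon.\tag{9}$$
If $|I|\ge\lceil r/2\rceil$, take $T=\sum_uw(u)f_{I,u}$. This gives $\theta(b)-\theta(b')\le K\varepsilon$.

Otherwise $S=N\setminus I$ and $S'=N'\setminus I$ are complete. Put
$$M_{uv}=\mathbb E[f_{S,u}f_{S',v}\,b]=\mathbb E[1\{U=u\}f_{S',v}\,b],$$
$$M'_{uv}=\mathbb E[f_{S,u}f_{S',v}\,b']=\mathbb E[1\{U=v\}f_{S,u}\,b'].$$
By (9), $|M_{uv}-M'_{uv}|\le K\varepsilon$. Also $\theta(b)=\sum_{u,v} w(u)M_{uv}$ and $\theta(b')=\sum_{u,v} w(v)M'_{uv}$. Hence
$$\theta(b)-\theta(b')=s(M)+O(\varepsilon).$$

Suppose $I$ contains a candidate $j$. For $u\ne v$, choose a bounded $g(x_j)$ with mean one in class $u$ and mean zero in class $v$. For $T=gf_{S,u}f_{S',v}$, we have $\mathbb E[Tb]=M_{uv}$ and $\mathbb E[Tb']=0$. So (9) gives $s(M)=O(\varepsilon)$.

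Suppose instead that $I$ is empty. By conditional independence,
$$p_{N'}\cdot\mathbb E[f_{N,u}(b-b')\mid X_{N'}]=\nu_up_{N',u}\,\mathbb E[b\mid U=u,X_{N'}]-\sum_vM'_{uv}p_{N',v}.$$
By Jensen's inequality, the left side has $\|\cdot\|_{N'}$-norm at most $K\varepsilon$. The first term on the right is at most $p_{N',u}$ in absolute value. Replacing $M'$ by $M$ costs $K\varepsilon$, because $\|p_{N',v}\|_{N'}^2\le1/\nu_v$.

So each row term of $\mathcal E_{N,N'}(M)$ is at most $K\varepsilon$. The column terms are symmetric. Hence $s(M)\le\rho(K\varepsilon)\le K\rho(\varepsilon)$.

**Lower bound.** Let $\mathcal E_{N,N'}(M)\le\varepsilon$, and put
$$H_u=\sum_vM_{uv}p_{N',v},\qquad H'_v=\sum_uM_{uv}p_{N,u}.$$
Let $G_u$ be $H_u$ clipped to $[-p_{N',u},p_{N',u}]$, and let $G'_v$ be $H'_v$ clipped to $[-p_{N,v},p_{N,v}]$. The clipping errors have norms at most $\varepsilon$.

Let $O$ be the set of remaining candidates. Put $\kappa(x_O)=\min_u\nu_up_{O,u}(x_O)$ and $\kappa_0=\int\kappa>0$. (If $O$ is empty, both equal $\min_u\nu_u$.) Define
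$$b(u,x)=\frac{\kappa\,G_u}{\nu_u\,p_{O,u}\,p_{N',u}}\in\mathcal B_N,\qquad b'(v,x)=\frac{\kappa\,G'_v}{\nu_v\,p_{O,v}\,p_{N,v}}\in\mathcal B_{N'}.$$
By Cauchy–Schwarz, the clipping errors also have $L^1$ norms at most $\varepsilon$. Thus
$$\theta(b)-\theta(b')=\kappa_0s(M)+O(\varepsilon).$$

Let $p$ be the density of $X$. Since $\sum_up_{N,u}H_u=\sum_vp_{N',v}H'_v$,
$$p\,(\bar b-\bar b')=\kappa\sum_up_{N,u}(G_u-H_u)-\kappa\sum_vp_{N',v}(G'_v-H'_v).$$
If $\varepsilon=0$ this vanishes, and so $\omega(0)\ge\kappa_0\rho(0)$.

In general, for each $x_{N'}$ choose a class $y$ maximizing $p_{N',y}$. Then $p\ge\kappa\,p_{N,y}\,p_{N'}$, and (2) gives
$$\int\frac{\kappa^2p_{N,u}^2(G_u-H_u)^2}{p}\le\kappa_0\Big(\max_y\int\frac{p_{N,u}^2}{p_{N,y}}\Big)\|G_u-H_u\|_{N'}^2\le K\varepsilon^2 .$$
The other terms are symmetric, so $\|\bar b-\bar b'\|_2\le K\varepsilon$. Therefore $\kappa_0\rho(\varepsilon)\le\omega(K\varepsilon)+K\varepsilon\le K\omega(\varepsilon)$. ∎

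**Proof of Theorem 4.** By Lemma 8, identification fails exactly when $\rho(0)>0$. By counting, $r\le r_*$ exactly when some confounding pair admits disjoint $r$-sets $N'\subset\mathcal D_{uv}$ and $N\subset\mathcal D_{vu}$.

Given such sets, let $M$ have one small nonzero entry $M_{uv}$, with the sign of $w(u)-w(v)$. Then $\mathcal E_{N,N'}(M)=0$ and $s(M)>0$.

Conversely, suppose $\mathcal E_{N,N'}(M)=0$ and $s(M)>0$. Some confounding pair has $M_{uv}\ne0$, and
$$\Big|\sum_yM_{uy}p_{N',y}\Big|\le p_{N',u}\quad\text{almost everywhere}.$$
Let $j\in N'$. If $r\ge2$, the set $N'\setminus\{j\}$ is complete. Integrating against $f_{N'\setminus\{j\},v}$ gives $|M_{uv}|p_{j,v}\le Kp_{j,u}$. If $r=1$ and $k=2$, the same bound follows from the triangle inequality. So $N'\subset\mathcal D_{uv}$. The column condition gives $N\subset\mathcal D_{vu}$ in the same way. ∎

**Proof of Theorem 5.** Part 1 follows from Lemmas 7 and 8. It gives the root-$n$ rate when $r>\ell/2$.

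Let $r\le\ell/2$. Fix a confounding pair and disjoint $r$-sets, and let $M$ have the single nonzero entry $M_{uv}=\pm\delta$, with $s(M)>0$. Then
$$\mathcal E_{N,N'}(M)\le K\delta\Big[P(\delta p_{N',v}>p_{N',u}\mid U=v)^{1/2}+P(\delta p_{N,u}>p_{N,v}\mid U=u)^{1/2}\Big].\tag{10}$$
The densities are positive, so this is $o(\delta)$ as $\delta\to0$. Hence $\rho(\varepsilon)/\varepsilon\to\infty$, which proves part 2.

For the lower bound in part 3, take the pair and sets that attain $\Delta$. Each log-likelihood ratio in (10) has law $\mathcal N(a^2/2,a^2)$ for some $a\le\Delta$. With $\log(1/\delta)=\Delta\sqrt{2\log n}+\Delta^2/2$, both probabilities are at most $1/n$. So $\rho(n^{-1/2})\ge c\delta$ for large $n$.

For the upper bound, let $\mathcal E_{N,N'}(M)\le n^{-1/2}$ and fix a confounding pair. By symmetry between rows and columns, assume that $|\lambda_{N',v}-\lambda_{N',u}|\ge\Delta$. Put $L_y=p_{N',y}/p_{N',u}$ and $\eta_y=\lambda_{N',y}-\lambda_{N',u}$. Then $L_y(z+x)=L_y(z)e^{\eta_y\cdot x}$.

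The functions $e^{\eta_y\cdot x}$ are linearly independent on the unit ball $B$. So, uniformly in $z$,
$$|M_{uv}|L_v(z)\le K\Big\|\sum_yM_{uy}L_y\Big\|_{L^2(z+B)}\le K+Kn^{-1/2}\Big(\inf_{z+B}\frac{p_{N',u}^2}{p_{N'}}\Big)^{-1/2}.$$
For Gaussian densities, $p_{N',u}^2(x)/p_{N'}(x)\ge c\,e^{-(|x|+K_1)^2/2}$ for some constant $K_1$. Take $z$ in the direction of $\eta_v$, with $|z|=\sqrt{2\log n}-K_1-1$. The right side is then bounded, while $L_v(z)\ge c\,e^{\Delta\sqrt{2\log n}}$. Summing over confounding pairs gives $s(M)\le Ke^{-\Delta\sqrt{2\log n}}$. ∎
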